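# SHORT PROOFS OF WHAT A FINITE BENCHMARK SUITE MISSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A benchmark suite can give two systems the same scores although one is worse on an open set of deployments. For systems that switch among affine configurations, this can happen only where some configuration wins on a thin region. These are the blind-spot impossibility theorem and the fatness threshold of *Deployment-Aware Model Selection*. We prove both at full strength, using no inequality beyond the triangle and Cauchy–Schwarz inequalities. The impossibility needs one pair of witnesses and no measure theory. The threshold needs two sampled conditions, in place of a three-step argument about convex hulls and concavity. The shorter proof also gives more: a configuration that wins on a ball of radius above three times the covering radius belongs to *both* systems. That statement is stable under measurement error, and its constant three cannot be lowered.

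## 1 INTRODUCTION

An engineer compares two routers at finitely many task mixtures and finds their risks equal at each one. A router serves whichever of its models best suits the mixture, so its risk is a minimum of affine functions. One router may hold a model that wins only between the tested mixtures, and the comparison will not reveal it.

Anonymous (2027), which we call *the source*, makes this precise in two parts. Its Theorem 3 says that every finite suite has a blind set. Its Theorem 4 says that a suite of covering radius $h$ can miss only configurations that win on no ball of radius greater than $3h$. The first proof passes through the Riesz–Markov–Kakutani theorem and two separate constructions. The second passes through hyperplane separation, a minimum principle for concave functions and a tangent-plane inequality.

How much of this machinery do the two statements need?

They need none of it. The source does not label one result as its main theorem, so we prove both parts of this one. Of the other results it leads with, Theorem 1 unwinds definitions, Theorem 2 restates classical representation theorems, and Proposition 1 already has a proof of a few lines.

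Several of our ingredients are borrowed. Defeating a sampling rule with two functions that agree on the samples is the classical *fooling function* method of optimal recovery (see Krieg and Ullrich, 2026, Section 2). Its standard witness, the distance to the sample set, already gives the bare impossibility in one line, and we claim no gain on that clause. Truncating a peak to obtain such a pair appears in the source's Lemma 2 and, for convex functions, in Bonito et al. (2026, Sections 2.4–2.5). Keeping only the tangent planes at the data points is standard in convex interpolation (Taylor et al., 2017). Wang (2026) bounds benchmark blind spots by covering arguments in a different model. For the threshold, the only earlier proof we know is the source's, and we keep one move from its first step: walk along a normal direction, then round to the suite. What we add is the comparison that makes this move the whole proof.

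The idea is to **compare one configuration of each system, so that the difference is affine**. We make three contributions.

1. **One construction for the impossibility (Section 3).** A truncated peak with one facet aimed at each sampled condition supplies realizable witnesses directly. Their gap has no loss in the dimension.

2. **A two-point proof of the threshold (Section 4).** One sampled condition selects a configuration of the second system. Another rules out any difference from the given configuration of the first. This is the principal simplification.

3. **Stability and sharpness (Section 4.1).** The same two points give a bound for inexact scores, and an example shows that $3h$ is the right radius.

## 2 The Setting, and What Is Assumed

**Profiles and suites.** The space $\Omega$ of operating conditions is a nonempty compact metric space without isolated points, of diameter $D$. A *profile* is a continuous function $r:\Omega\to\mathbb R$. A *suite* is a nonempty finite set $\Omega_0\subset\Omega$, and its *covering radius* is

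$$h=\max_{\omega\in\Omega}\operatorname{dist}(\omega,\Omega_0).$$

Thus every point of $\Omega$ is within $h$ of a point of $\Omega_0$. Since $\Omega$ is infinite, $h>0$.

**Evaluation.** An evaluation $\Phi$ assigns a real number to each profile. We use the source's Axioms 4 and 5.

**Axiom 1 (Locality).** For some suite $\Omega_0$, profiles that agree on $\Omega_0$ have the same value of $\Phi$.

**Axiom 2 (Deployment completeness).** $\Phi(r_1)<\Phi(r_2)$ whenever $r_1\le r_2$ everywhere and $r_1<r_2$ on a nonempty open set.

The source also assumes *regularity*: that $\Phi$ is monotone, positively linear and continuous. We do not need it.

**Envelopes.** When we call $\Omega$ *convex*, it is a convex subset of a Euclidean space, and we identify its affine hull with $\mathbb R^d$. An *envelope* is a pointwise minimum $r=\min_\tau a_\tau$ of affine functions, called its *configurations*. There may be infinitely many. An envelope with finitely many is *realizable*; as in the source, their gradients may be specified freely.

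A configuration $a$ is *optimal* at $\omega$ if $a(\omega)=r(\omega)$. These points of $\Omega$ form its *region*, and $a$ is *active* if its region is nonempty. An envelope is *$w$-fat* if the region of every active configuration contains a ball of radius $w$. Balls are open balls of $\mathbb R^d$.

## 3 Why Every Suite Has a Blind Set

The following contains the source's Theorem 3. We write $\eta$ for the size of the gap, to keep $h$ for the covering radius.

**Theorem 1 (Blind-spot impossibility).** *Let $\Phi$ be local with suite $\Omega_0$, let $L>0$, and let $0<\eta\le Lh$.*

*(a) There are nonnegative $L$-Lipschitz profiles $r_1\le r_2$ that agree on $\Omega_0$ and differ by $\eta$ at some point. Hence $\Phi(r_1)=\Phi(r_2)$, while $r_2-r_1>\eta/2$ on a nonempty open subset of the open set $U=\Omega\setminus\Omega_0$. In particular, $\Phi$ is not deployment-complete.*

*(b) If $\Omega$ is convex, the two profiles can be taken realizable. If also $\eta\le Lh/\sqrt d$, then $2d+1$ and $2d$ configurations suffice.*

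*Proof.* Choose $c\in\Omega$ at distance $h$ from $\Omega_0$. Suppose $N:\Omega\to\mathbb R$ is $1$-Lipschitz, with $N(c)=0$ and $N\ge\eta/L$ on $\Omega_0$. Put

$$r_2=LD-LN,\qquad r_1=\min\{r_2,\;LD-\eta\}. \tag{1}$$

Both are $L$-Lipschitz, and both are nonnegative because $N\le D$ and $\eta\le LD$. They agree on $\Omega_0$ and differ by $\eta$ at $c$. So the open set $\{r_2-r_1>\eta/2\}$ contains $c$ and lies in $U$, and locality gives $\Phi(r_1)=\Phi(r_2)$.

For (a), take $N(\omega)=\operatorname{dist}(\omega,c)$. For (b), take

$$N(\omega)=\max_{p\in\Omega_0}\Big\langle \frac{p-c}{\|p-c\|},\;\omega-c\Big\rangle .$$

The term indexed by $p$ gives $N(p)\ge\|p-c\|\ge h$, and both profiles in (1) are now minima of finitely many affine functions. For the last sentence of (b), take $N(\omega)=\max_j|\omega_j-c_j|$. This is a maximum of $2d$ affine functions and is at least $h/\sqrt d$ on $\Omega_0$. □

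**Remark 1 (What dropped out).** The source represents $\Phi$ by a measure, locates the support of that measure, and integrates a bump against it. The bump is not an envelope, so it then builds a second pair from positively spanning directions and confines their disagreement to a ball. But locality already equates the scores of profiles that agree on the suite. The disagreement also need not lie in a ball. It only has to avoid $\Omega_0$, and one facet per sampled condition ensures that.

The source's theorem ends by tying the size of the blind set to the covering radius, in the sense of its Proposition 3. Theorem 1(b) contains that proposition's lower bound $Lh/\sqrt d$, and raises it to $Lh$ when $|\Omega_0|+1$ configurations are allowed. The remaining parts follow by the usual volume counts (Appendix A.1). Call a suite *$\varepsilon$-complete* for a class of profiles if any two members that agree on the suite differ by at most $\varepsilon$ everywhere.

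**Corollary 1 (Size of the blind set).** *Let $L,\varepsilon>0$. In (ii) and (iii), let $\Omega$ be convex, and write $\beta_d$ for the volume of the unit ball.*

*(i) Every suite is $2Lh$-complete for $L$-Lipschitz profiles.*

*(ii) Some suite of at most $(1+4LD/\varepsilon)^d$ conditions is $\varepsilon$-complete for them.*

*(iii) A suite that is $\varepsilon$-complete for realizable $L$-Lipschitz profiles satisfies*

$$h\le\varepsilon/L,\qquad |\Omega_0|\ge\frac{\operatorname{vol}\Omega}{\beta_d}\Big(\frac L\varepsilon\Big)^d .$$

*If completeness is required only for those with at most $2d+1$ configurations, the same bounds hold with $\sqrt d\,\varepsilon$ in place of $\varepsilon$.*

## 4 Why Only Thin Regions Can Hide

Call an active configuration *thin* if its region contains no ball of radius greater than $3h$. The following contains the source's Theorem 4. The first sentence of (a) is stronger than what is stated there.

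**Theorem 2 (Fatness threshold).** *Let $\Omega$ be convex, and let the envelopes $r_1,r_2$ agree on $\Omega_0$.*

*(a) A configuration of either envelope that is optimal on a ball of radius greater than $3h$ is also a configuration of the other. In particular, the other envelope is at most this configuration throughout $\Omega$.*

*(b) $r_1=r_2$ outside the regions of the thin configurations of $r_1$ and $r_2$.*

*(c) If both envelopes are $w$-fat and $h<w/3$, then $r_1=r_2$ on $\Omega$.*

*Proof.* (a) Let $a$ be optimal for $r_1$ on $B=B(z,\rho)\subseteq\Omega$, where $\rho>3h$. Choose $p\in\Omega_0$ within $h$ of $z$, and a configuration $b$ of $r_2$ that is optimal at $p$. On $\Omega_0\cap B$ we have

$$a=r_1=r_2\le b, \tag{2}$$

with equality at $p$. Hence $a(\omega)-b(\omega)=\langle v,\omega-p\rangle$ for some vector $v$.

Suppose $v\ne0$, and fix $t$ with $h<t<\rho-2h$. The point $p+tv/\|v\|$ lies in $B$, so some $q\in\Omega_0$ is within $h$ of it. Then

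$$\|q-z\|\le h+t+h<\rho,\qquad \langle v,q-p\rangle\ge(t-h)\|v\|>0. \tag{3}$$

So $q\in\Omega_0\cap B$ and $a(q)>b(q)$, contradicting (2). Therefore $a=b$. The roles of $r_1$ and $r_2$ are symmetric.

(b) Let $\omega$ lie outside those regions, and let $a$ be optimal for $r_1$ at $\omega$. Then $a$ is not thin, so (a) gives $r_2(\omega)\le a(\omega)=r_1(\omega)$. The reverse inequality follows by symmetry.

(c) No configuration is thin, so (b) applies on all of $\Omega$. □

In words: if two affine functions meet at a sampled condition and are not identical, each is strictly below the other at some nearby sampled condition. The radius $3h$ pays for rounding to the suite, stepping slightly more than $h$, and rounding again.

**Remark 2 (What dropped out).** The source's proof (its Appendix F.5) studies the concave function $r_2-a$ in three steps. It first uses separation to show that the convex hull of $\Omega_0\cap B$ contains a ball with a sampled condition inside. It then uses concavity twice to show that $r_2-a$ vanishes on that hull. Finally it uses a tangent-plane inequality to obtain $r_2\le a$ on all of $\Omega$. Once $b$ replaces $r_2$, the difference is affine. Its gradient supplies the direction that separation had to find, and the conclusion $a=b$ is already global. The hull and the last two steps disappear.

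### 4.1 Inexact scores, and the constant three

Inequality (3) is quantitative, so the proof tolerates error in the scores.

**Proposition 1 (Stability).** *Let $\Omega$ be convex, and let two envelopes satisfy $|r_1-r_2|\le\delta$ on $\Omega_0$. If a configuration $a$ of $r_1$ is optimal on a ball of radius $\rho>3h$, then some configuration $b$ of $r_2$ satisfies*

$$\sup_\Omega|a-b|\le\delta\Big(1+\frac{2D}{\rho-3h}\Big).$$

*If both envelopes are $w$-fat with $w>3h$, the same bound with $\rho=w$ holds for $\sup_\Omega|r_1-r_2|$.*

**Proposition 2 (Sharpness).** *For every $C<3$, both assertions of Theorem 2(a), and Theorem 2(b), become false if $3h$ is replaced by $Ch$ there and in the definition of thin.*

The proofs are in Appendices A.2 and A.3. Neither proposition is used for Theorems 1 and 2.

## 5 Discussion

Both results can be read off individual configurations. A suite misses a configuration that is placed to win only away from the sampled conditions (Theorem 1). It cannot miss one whose region is wide enough that any tilt would show at a sampled condition (Theorem 2). Neither fact depends on how the scores are aggregated.

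Proposition 2 concerns parts (a) and (b) of the threshold only. We leave open whether the constant in (c), where every active configuration of both systems has a wide region, can be lowered.

## AI USE STATEMENT

This paper and its proofs were written by an AI system (Claude). The proofs have not been machine-verified.

## A Proofs of the Supporting Results

### A.1 Size of the blind set

*Proof of Corollary 1.* These are the standard estimates, which the source also uses.

(i) The difference of the two profiles is $2L$-Lipschitz, and it vanishes within distance $h$ of every point.

(ii) Put $s=\varepsilon/(2L)$, and consider a subset of $\Omega$ whose pairwise distances exceed $s$. The balls of radius $s/2$ about its points are disjoint and lie in one ball of radius $D+s/2$. The subset therefore has at most $(1+2D/s)^d$ points. A largest such subset has covering radius at most $s$, and (i) applies.

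(iii) Theorem 1(b) with $\eta=Lh$ forces $Lh\le\varepsilon$. For the smaller class, $\eta=Lh/\sqrt d$ forces $Lh\le\sqrt d\,\varepsilon$. The closed balls of radius $h$ about the suite cover $\Omega$, so $\operatorname{vol}\Omega\le|\Omega_0|\,\beta_dh^d$. □

### A.2 Stability

*Proof of Proposition 1.* Choose $B$, $p$ and $b$ as in the proof of Theorem 2, and let $v$ be the gradient of $g=a-b$. In place of (2) we have

$$g\le\delta\ \text{ on }\Omega_0\cap B,\qquad |g(p)|\le\delta. \tag{4}$$

If $v\ne0$, then for each $t\in(h,\rho-2h)$ the point $q$ of (3) gives

$$(t-h)\|v\|\le g(q)-g(p)\le2\delta .$$

Letting $t$ increase to $\rho-2h$ yields $\|v\|\le2\delta/(\rho-3h)$. The first claim follows from $|g|\le|g(p)|+D\|v\|$ on $\Omega$.

For the second, let $a$ be optimal for $r_1$ at $\omega$, and apply the first claim with $\rho=w$. Then $r_2(\omega)-r_1(\omega)\le b(\omega)-a(\omega)$, which is at most the stated bound. Now exchange the envelopes. □

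**Remark 3 (Infima that are not attained).** The source states its threshold for minima, as we do. The inequality $r_2\le a$ of Theorem 2(a) also holds when $r_2$ is only an infimum of affine functions. Given $\delta>0$, choose a configuration $b$ with $b(p)\le r_2(p)+\delta$. Then (4) holds, so $r_2\le b\le a+\delta\big(1+2D/(\rho-3h)\big)$ on $\Omega$. Let $\delta\to0$.

### A.3 Sharpness

*Proof of Proposition 2.* Take $\Omega=[-4,4]$ and $\Omega_0=\{0,\pm2,\pm4\}$, so that $h=1$. For $K>3$ put

$$r_1(x)=\min\{\,x,\;\;K(2-x)-2,\;\;K^2(x+4)-2K-2\,\},\qquad r_2(x)=r_1(-x).$$

Then $r_1(0)=0$, $r_1(\pm2)=-2$ and $r_1(\pm4)=-2K-2$, so the envelopes agree on $\Omega_0$.

The configuration $x$ of $r_1$ has region

$$\Big[-4+\frac{2}{K+1},\;\;2-\frac{4}{K+1}\Big],$$

and it is the only optimal configuration in the interior of this interval. The interior contains $\pm1$. Its radius is $3-3/(K+1)$, which exceeds $C$ for large $K$. The configuration $-x$ of $r_2$ has the reflected region.

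At the point $1$, therefore, each envelope has a unique optimal configuration, and that configuration is optimal on a ball of radius greater than $Ch$. Yet $r_1(1)=1$ and $r_2(1)=-1$, so (b) fails. Both assertions of (a) fail too, since $r_1$ exceeds the configuration $-x$ of $r_2$ at that point. Adding a common constant makes both envelopes nonnegative. □
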